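# Minimax Rates for Stateful Offline Contextual Policy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much logged data is needed to learn a policy in the stateful contextual model of Kallus and Zhou, where a known system is driven by the unknown responses of exogenous arrivals. With $N$ trajectories of length $H$, propensities at least $1/\nu$, and a policy class of VC dimension $d$, the minimax regret has order

$$H\min\Bigg\{1,\ \sqrt{\frac{\nu\,\big(d\log H+\min\{|\mathcal Y|,\ \log|\mathcal S|,\ H\}\big)}{N}}\Bigg\},$$

where $\mathcal Y$ and $\mathcal S$ are the response and state spaces. Our upper and lower bounds agree up to absolute constants once $N\ge\nu|\mathcal Y|^2$, and up to a factor $\log^{3/2}H$ for every $N$. The second guarantee uses a new algorithm that bisects the horizon, spends one data fold per level, and becomes slightly more risk-seeking at each level. The finite-sample bounds assume known logging probabilities. With estimated nuisances we obtain the same leading term, improving the earlier bound of order $\nu H^{3/2}\sqrt{d\log(H|\mathcal Y|)/N}$.

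## 1 Introduction

In many operational problems the system is understood and the people arriving at it are not. A seller knows how a purchase changes inventory, but must learn from past records who buys at which price. Kallus and Zhou [11] call such problems *stateful*. Because an individual's response does not depend on the system state, every logged arrival is informative about every state and timestep.

Their main theorem bounds the regret of backward recursion with a pooled doubly robust estimator. With probability $1-\delta$, it is at most of order

$$\nu H^{3/2}\sqrt{\frac{d\log(5H|\mathcal Y|/\delta)}{N}}+o_p(N^{-1/2}).\tag{1}$$

They give no lower bound, and the remainder hides its dependence on the horizon. Pooling also creates a real difficulty in finite samples: the continuation value is learned from the same arrivals that are then used to average it.

We make three contributions.

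1. We identify the minimax rate, with a matching lower bound (Theorems 1(a) and 3). The complexity of the system enters through $\min\{|\mathcal Y|,\log|\mathcal S|,H\}$, which adds to the complexity of the policy class. Every term is necessary, including the factor $\log H$.
2. We give an algorithm that attains this rate within a factor $\log^{3/2}H$ at every sample size, however large $\mathcal Y$ and $\mathcal S$ are (Theorem 1(b)). It also covers the whole accuracy range in the finite-horizon version of the known-dynamics model of Pla et al. [16] (Corollary 4).
3. Under the nuisance assumptions of [11], we replace the leading term of (1) by the minimax rate (Theorem 2).

## 2 Problem setup: stateful off-policy learning

Timesteps are $t=0,\dots,H-1$, so $H=T+1$ in the notation of [11]. The state space $\mathcal S$ and response space $\mathcal Y$ are finite, $m=|\mathcal Y|$, and the initial state is $s_0$. The context space $\mathcal X$ is arbitrary. Actions are binary, as in the main theorem of [11]. We call $O_t=(A_t,Y_t)\in\mathcal O=\{0,1\}\times\mathcal Y$ the *outcome*.

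**Assumption 1 (Stateful structure).** Each context $X_t$ has an unknown law $f$ and is independent of the past. Given the past, $X_t$ and $A_t$, the response has an unknown law $\mu(\cdot\mid A_t,X_t)$. The next state is $s'(S_t,O_t)$ and the reward is $R(S_t,O_t)\in[0,1]$, for known functions $s'$ and $R$.

**Policies.** Let $\Pi$ be a class of rules $\pi:\mathcal X\to\{0,1\}$ with VC dimension at most $d$, where $d\geq1$. A policy $\boldsymbol\pi=(\pi_{t,s})$ selects a rule for each timestep and state. Write $V_t^{\boldsymbol\pi}(s)$ for its expected reward-to-go before the context is seen, $V_t^*$ for the best value in the class, and

$$\operatorname{Reg}(\boldsymbol\pi)=V_0^*(s_0)-V_0^{\boldsymbol\pi}(s_0).$$

We assume the usual measurability conditions and that maxima over $\Pi$ are attained.

**Data.** We observe $N$ trajectories, with $(X_t,A_t,Y_t)$ recorded at every step. Each upper bound in this model uses one of two conditions, with $\nu\geq2$.

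**Assumption K (Known logging).** Given the current context and everything logged earlier, each action has a known probability of at least $1/\nu$. The logging policy may be adaptive, even across trajectories.

**Assumption U (Unknown logging).** Trajectories are i.i.d., and $e_t(a\mid x)=\mathbb P(A_t=a\mid X_t=x)\ge1/\nu$.

Assumption U includes the setting of [11].

**Notation.** The letters $C,c$ denote positive absolute constants, and $\mathrm e$ is Euler's number. For $\delta\in(0,1)$, put

$$D=\min\{m,\log|\mathcal S|,H\},\qquad u=d\log(\mathrm eH)+D+\log(\mathrm e/\delta),\qquad L=\lceil\log_2H\rceil+1.$$

## 3 Related work

**Off-policy learning.** The model, the marginal MDP, the pooled doubly robust estimator and Algorithm 1 are from [11]. Single-timestep minimax theory appears in [1, 10, 13]. Our treatment of nuisances follows [1, 5], and rejection sampling of logs is standard [6].

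**Known dynamics with exogenous inputs.** Wan et al. [21] prove online regret $\widetilde\Theta(H\sqrt{rK})$ over $K$ episodes when an exogenous input of effective dimension $r$ is observed. The $H\sqrt{m/N}$ part of our rate is an offline counterpart. Pla et al. [16] study discounted problems with sampled contexts. For known dynamics and effective horizon $\beta$, they obtain $\widetilde O(\beta^3/\epsilon^2)$ samples, independently of the number of contexts, for $\epsilon\le1$. Their variance-reduction scheme, adapted from [19], draws on the order of $\beta^3$ samples however coarse the target accuracy is. Neither result treats a restricted policy class learned from confounded logs. Particular systems can be easier than the worst case, as Qin et al. [17] show for stationary inventory control.

**Horizon dependence.** Bounding total variance along a trajectory is a standard route to sharp horizon dependence [2, 18]. The horizon-free bounds of [22] need a realizable model class, whereas we leave $\mu$ unrestricted. Li et al. [14] reach the full accuracy range with a generative model, using independence between the samples at different states. Pooled data lack that independence. The branch $D=H$ is in the spirit of the state-free guarantees of sparse sampling [12].

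Exponential-utility dynamic programming is classical [9], and risk-seeking utilities have been used to induce optimism [15]. Our bisection resembles logarithmic checkpointing [7]. To our knowledge, combining these ideas to control sample reuse is new.

## 4 Estimation and learning in the marginal MDP

**Marginal MDP construction.** Following [11], regard a rule $\pi$ as a single action with outcome law

$$p_\pi(a,y)=\mathbb E\big[\mathbb I\{\pi(X)=a\}\,\mu(y\mid a,X)\big].$$

Write $pg=\sum_op(o)g(o)$ and $g_{s,V}(o)=R(s,o)+V(s'(s,o))$. Then $V_H^*=0$ and $V_t^*(s)=\max_\pi p_\pi g_{s,V_{t+1}^*}$.

**Estimation with known logging.** Keep each arrival with probability $1/(\nu b)$, where $b$ is the logging probability of the action it received.

**Proposition 1 (Reduction to a randomized experiment).** Under Assumptions 1 and K, the number of kept arrivals is $\operatorname{Bin}(NH,2/\nu)$. Given this number, the kept triples are i.i.d., with $X\sim f$, $A$ uniform and independent of $X$, and $Y\sim\mu(\cdot\mid A,X)$.

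The *matched estimator* $\hat p_\pi$ is the empirical law of $O$ among kept triples with $A=\pi(X)$. If there are none, it is any fixed probability vector.

**Estimation with unknown logging.** Split the trajectories into two halves. On each half, use nuisances $\hat\mu,\hat e_t$ fitted on the other. We take $\hat\mu(\cdot\mid a,x)$ to be a probability vector and $\hat e_t\in[1/\nu,1]$; projection enforces this without harming their rates. The *doubly robust estimator* is

$$\hat p_\pi(a,y)=\frac1{NH}\sum_{i,t}\mathbb I\{\pi(X_t^i)=a\}\,\hat\Gamma_t^i(y\mid a),$$

$$\hat\Gamma_t(y\mid a)=\hat\mu(y\mid a,X_t)+\frac{\mathbb I\{A_t=a\}}{\hat e_t(a\mid X_t)}\big(\mathbb I\{Y_t=y\}-\hat\mu(y\mid a,X_t)\big).$$

It has total mass one, but its entries may be negative.

**Policy learning.** The first algorithm uses the same estimator at all timesteps.

> **Algorithm 1 (Backward recursion [11]).** Set $\hat V_H=0$. For $t=H-1,\dots,0$ and each $s$, choose $\hat\pi_{t,s}\in\arg\max_\pi\hat p_\pi g_{s,\hat V_{t+1}}$, and let $\hat V_t(s)$ be the maximum.

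A fresh fold at every timestep would make $\hat p$ independent of $\hat V_{t+1}$, but would divide the sample size by $H$. The second algorithm needs only $L$ folds. Define the certainty equivalent

$$\operatorname{ce}_\lambda(p,g)=\lambda^{-1}\log\big(p\,\mathrm e^{\lambda g}\big),\qquad\operatorname{ce}_0(p,g)=pg.$$

Split the kept triples into equal folds $j=0,\dots,L-1$, discarding any remainder. Let $\hat p^j$ be the matched estimator on fold $j$, and set

$$\eta=\frac1H\sqrt{\frac{\nu Lu}{N}},\qquad\lambda_j=(2j+1)\eta,\qquad(\hat{\mathcal B}_jV)(s)=\max_\pi\operatorname{ce}_{\lambda_j}(\hat p_\pi^j,g_{s,V}).$$

> **Algorithm 2 (Dyadic risk-seeking recursion).** Call $\operatorname{Learn}(0,H,0,0)$, where $\operatorname{Learn}(t_0,t_2,j,V)$ does the following.
>
> 1. If $t_2=t_0+1$, let $\hat\pi_{t_0,s}$ attain the maximum in $(\hat{\mathcal B}_jV)(s)$ for each $s$, and return.
> 2. Otherwise set $t_1=\lfloor(t_0+t_2)/2\rfloor$ and $U=\hat{\mathcal B}_j^{\,t_2-t_1}V$.
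> 3. Call $\operatorname{Learn}(t_0,t_1,j+1,U)$ and $\operatorname{Learn}(t_1,t_2,j+1,V)$.

The terminal value of a call at depth $j$ depends only on folds before $j$. The algorithm makes at most $HL$ sweeps over $\mathcal S$ and returns a Markov policy with rules in $\Pi$.

## 5 Analysis

**Sample complexity.** Our main result has no asymptotic remainder.

**Theorem 1 (Finite-sample regret).** Under Assumptions 1 and K, for every $N$ and $\delta$, each of the following holds with probability at least $1-\delta$.

(a) Algorithm 1 with the matched estimator satisfies

$$\operatorname{Reg}(\hat{\boldsymbol\pi})\le CH\left(\sqrt{\frac{\nu u}{N}}+\frac{\nu m}{N}\right).$$

(b) Algorithm 2 satisfies

$$\operatorname{Reg}(\hat{\boldsymbol\pi})\le CH\sqrt{\frac{\nu L^3u}{N}}.$$

The idea behind (b) is that a one-step estimation error scales with a standard deviation, while raising the risk parameter increases the certainty equivalent by a multiple of the variance. Errors at one level are therefore absorbed by making the next level slightly more risk-seeking. The distortion of the objective is paid for once, at the end.

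In the next theorem, all quantities other than $N$ are fixed. Nuisance errors are measured in $L_2(f)$ and maximized over $a,y,t$ and the two halves.

**Theorem 2 (Rate double robustness).** Suppose Assumptions 1 and U hold, $\|\hat\mu-\mu\|$ and $\|\hat e-e\|$ are $o_p(1)$, and their product is $o_p(N^{-1/2})$. There is a random variable $\kappa=o_p(N^{-1/2})$ such that Algorithm 1 with the doubly robust estimator satisfies, with probability at least $1-\delta$,

$$\operatorname{Reg}(\hat{\boldsymbol\pi})\le CH\sqrt{\frac{\nu u}{N}}+\kappa.$$

The nuisance rates in [11] imply these conditions. Since $u\le C(d+H)\log(5Hm/\delta)$, the leading term always improves on (1) by a factor of order at least $\sqrt{\nu\min\{d,H\}}$. If $m$ is bounded or $|\mathcal S|$ is polynomial in $H$, the factor is of order at least $\sqrt{\nu H}$. In those cases $\widetilde O(\nu dH^2/\epsilon^2)$ trajectories replace $\widetilde O(\nu^2dH^3/\epsilon^2)$.

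**Remark 1.** The proofs use $\Pi$ only through its covering numbers, where an extra factor $H$ changes only constants. So the VC class may vary with $t$, and each state may be restricted to a known subset of it.

**Lower bound.** The hard instances have the narrower form used in [11]: transitions depend only on $(s,y)$, and rewards only on the state.

**Theorem 3 (Minimax lower bound).** Let $H\ge32$, $m\ge4$, $|\mathcal S|\ge5$, $d\ge1$, $\nu\ge2$ and $N\geq1$. Let the logging policy choose action 1 independently with probability $1/\nu$. There are a system, a context law and a class $\Pi$ within these size limits such that, for every learner, some $\mu$ gives

$$\operatorname{Reg}(\hat{\boldsymbol\pi})\ge cH\min\left\{1,\sqrt{\frac{\nu(d\log H+D)}{N}}\right\}$$

with probability at least $c$. This holds even if the learner may output randomized Markov policies with rules outside $\Pi$.

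Regret never exceeds $H$. For a fixed small $\delta$, Theorem 1(a) is therefore optimal up to constants when $N\ge\nu m^2/u$, and for all $N$ when $m=O(u)$. Theorem 1(b) is within a factor of order $L^{3/2}$ in every case.

**Contexts that enter known dynamics.** Consider the finite-horizon version of the known-dynamics model of [16]. The action set is any finite set, the kernel $P(\cdot\mid s,a,x)$ and reward $r(s,a,x)\in[0,1]$ are known, and policies are unrestricted. Only the context law is unknown.

**Corollary 4 (Full accuracy range).** In this model, given $n$ i.i.d. contexts, a variant of Algorithm 2 has regret at most $C\sqrt{H^3L^3\log(2H|\mathcal S|/\delta)/n}$ with probability at least $1-\delta$.

Thus $\widetilde O(H^3/\epsilon^2)$ contexts suffice for all $\epsilon\in(0,H]$. In particular, $\widetilde O(H)$ contexts give regret $H/10$. The guarantee in [16] concerns stationary policies for a discounted problem, so the two statements are not formally nested.

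## 6 Conclusion

The statistical cost of stateful policy learning is governed by $\nu(d\log H+\min\{|\mathcal Y|,\log|\mathcal S|,H\})$, and logarithmically many folds suffice to reuse arrivals across the horizon. Two questions remain open. We do not know whether the factor $\log^{3/2}H$ is needed for small samples with a large response space. With unknown propensities, our guarantee still has an asymptotic remainder.

---

**Outline of appendix.** Appendix A proves Proposition 1. Appendix B.1 states the tools, B.2 proves the upper bounds, B.3 proves the lower bound, and B.4 proves the auxiliary lemmas.

## A Proofs for Section 4

*Proof of Proposition 1.* Condition on all earlier arrivals and on which of them were kept. The probability that the next arrival is kept and lies in $dx\times\{(a,y)\}$ is

$$f(dx)\cdot b\cdot(\nu b)^{-1}\mu(y\mid a,x)=\nu^{-1}f(dx)\,\mu(y\mid a,x).$$

This does not depend on the past. So the sequence that records each kept triple, and a blank for each discarded one, is i.i.d. Both claims follow. ∎

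## B Proofs for Section 5

### B.1 Concentration preliminaries

Write $\|\cdot\|_k$ for the $L_k$ norm of a random variable and $\mathbb P_n$ for a sample average. We use two published results.

**Theorem A (Maximal inequalities).** Consider an i.i.d. sample of size $n$ from $P$ and a class $\mathcal F$ with envelope $F$. Suppose that, for every finitely supported $Q$ and $\varepsilon\in(0,1]$, its $L_2(Q)$ covering number at radius $\varepsilon\|F\|_{Q,2}$ is at most $(C_0/\varepsilon)^v$, where $C_0\geq\mathrm e$ and $v\geq1$. Let $W=\sup_{\phi\in\mathcal F}|(\mathbb P_n-P)\phi|$.

(i) $\mathbb EW\le C\|F\|_{P,2}\sqrt{v\log(C_0)/n}$.

(ii) If $F\le b$ and $\sup_\phi P\phi^2\le r^2\le PF^2$, then for $k\ge1$,

$$\|W\|_k\le C\big(r\sqrt{w/n}+bw/n\big),\qquad w=v\log(C_0\|F\|_{P,2}/r)+k.$$

Part (i) is [20, Theorem 2.14.1]. Part (ii) combines the expectation bound [4, Corollary 5.1] with the integrated tail bound of [3].

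**Theorem B (Haussler [8]).** For any law $Q$ on $\mathcal X$ and $\varepsilon\in(0,1]$, there is a subset of $\Pi$ of size at most $(30/\varepsilon)^d$ such that each rule disagrees with one of its members with $Q$-probability at most $\varepsilon$.

**Normalized errors.** For $g:\mathcal O\to\mathbb R$, let $\operatorname{osc}g=\max g-\min g$ and

$$[g]_\pi^2=H\operatorname{Var}_{p_\pi}(g)+(\operatorname{osc}g)^2.$$

This defines a norm on functions modulo constants. We treat two cases together.

*Case K.* The sample consists of $n$ triples distributed as in Proposition 1, and

$$\psi_{\pi,g}=2\,\mathbb I\{A=\pi(X)\}\,(g(O)-p_\pi g),\qquad\rho(w)=\sqrt{Hw/n}+Hw/n.$$

*Case U.* The sample consists of $n=N$ trajectories. Let $\Gamma_t$ be $\hat\Gamma_t$ with the true nuisances, and $\Gamma_t(a,g)=\sum_y\Gamma_t(y\mid a)g(a,y)$. Put

$$\psi_{\pi,g}=\frac1H\sum_t\Gamma_t(\pi(X_t),g)-p_\pi g,\qquad\rho(w)=\sqrt{\nu w/N}+H\nu w/N.$$

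In both cases $\psi_{\pi,g}$ has mean zero, is linear in $g$, and vanishes for constant $g$. With $0/0=0$, define

$$\xi(g)=H\sup_\pi\frac{|\mathbb P_n\psi_{\pi,g}|}{[g]_\pi},\qquad\xi^*=\sup_g\xi(g).$$

**Lemma 1 (One-step error).** For fixed $g$ and $k\ge d\log(\mathrm eH)$, we have $\|\xi(g)\|_k\le C\rho(k)$ and $\|\xi^*\|_k\le C\rho(k+m)$.

Let $q(a,y)=\frac12\mathbb E\mu(y\mid a,X)$, so that $p_\pi\le2q$. In case K, let $\hat q$ be the empirical law of $O$. Given the sample, let $\omega_{i,j}$ be the law of the state reached from $s_0$ by $i$ independent outcomes from $q$, followed by $j$ from $\hat q$.

**Lemma 2 (Error at a selected state).** Fix functions $(g_s)_{s\in\mathcal S}$ and $i+j\le H$, with $j=0$ in case U. Let $\zeta^2$ be the maximum of $\sum_s\omega(s)\xi(g_s)^2$ over probability vectors $\omega\le11^H\omega_{i,j}$. Then $\|\zeta\|_u\le C\rho(u)$.

We turn moments into probabilities by Markov's inequality. For $W\ge0$,

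$$\mathbb P(W>10\mathrm e\|W\|_u)\le\delta_0:=(10\mathrm e)^{-u}\le\delta/(100H).\tag{2}$$

In case K, call the sample *balanced* if $\hat w_\pi:=2\mathbb P_n\mathbb I\{A=\pi(X)\}\ge1/2$ for all $\pi$. Theorems A(ii) and B, with $F=r=1$, give $\|\sup_\pi|\hat w_\pi-1|\|_u\le C\sqrt{u/n}$ for $n\ge u$. So the sample is balanced with probability at least $1-\delta_0$ once $n\ge Cu$. Since $(\hat p_\pi-p_\pi)g=\mathbb P_n\psi_{\pi,g}/\hat w_\pi$, a balanced sample satisfies

$$|(\hat p_\pi-p_\pi)g|\le2\xi(g)[g]_\pi/H,\qquad\hat p_\pi\le4\hat q\qquad\text{for all }\pi,g.\tag{3}$$

The next two lemmas are deterministic. Write $g_{t,s}^*=g_{s,V_{t+1}^*}$.

**Lemma 3 (Error propagation).** Suppose signed measures $\hat p_\pi$ satisfy $|(\hat p_\pi-p_\pi)g|\le\chi(g)[g]_\pi/H$ for all $\pi,g$, where $0\le\chi\le\alpha$. Let

$$\bar\chi^2=\sup_{\boldsymbol\pi}\frac1H\,\mathbb E_{\boldsymbol\pi}\sum_t\chi(g_{t,S_t}^*)^2,$$

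where the expectation is over a fresh trajectory from $s_0$. Then Algorithm 1 has regret at most $4H\bar\chi+64H\alpha^2$.

**Lemma 4 (Trading error for risk).** Suppose the sample is balanced, $0\le g\le H$, $0<\eta\le\lambda$ and $\lambda+\eta\le1/H$. Put $\ell(g)=\eta H+41\,\xi(\mathrm e^{\lambda g})^2/(\eta H)$. Then for every $\pi$,

$$\operatorname{ce}_{\lambda-\eta}(p_\pi,g)-\ell(g)\le\operatorname{ce}_\lambda(\hat p_\pi,g)\le\operatorname{ce}_{\lambda+\eta}(p_\pi,g)+\ell(g).$$

### B.2 Sample complexity analysis

*Proof of Theorem 1(a).* We may assume $\nu(u+m)/N$ is below a small absolute constant, since otherwise the bound exceeds $H$. By Chernoff's bound, fewer than $NH/\nu$ arrivals are kept with probability at most $\mathrm e^{-NH/(4\nu)}\le\delta_0$. Condition on their number $n\ge NH/\nu$. Then $\rho(w)\le2\sqrt{\nu w/N}$ for $w\le u+m$.

Define $\bar\xi$ from $\xi$ as $\bar\chi$ is defined from $\chi$. Under any policy, the law of $S_t$ is at most $2^t\omega_{t,0}$. Hence $\bar\xi^2\le H^{-1}\sum_t\zeta_t^2$, where $\zeta_t$ is the variable of Lemma 2 for $(g_{t,s}^*)_s$. Minkowski's inequality in $L_{u/2}$ gives

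$$\|\bar\xi\|_u\le C\rho(u).\tag{4}$$

By (2) and Lemma 1, with probability at least $1-3\delta_0$ the sample is balanced, $\bar\xi\le C\sqrt{\nu u/N}$, and $(\xi^*)^2\le C\nu(u+m)/N$. By (3), Lemma 3 applies with $\chi=2\xi$ and $\alpha=2\xi^*$, which proves the claim. ∎

*Proof of Theorem 1(b).* Put $\varepsilon=\eta H$ and $\Lambda=2L\eta$. The claim is $\operatorname{Reg}\le CHL\varepsilon$, so we may assume $L\varepsilon$ is below a small constant. In particular, $\Lambda\le1/H$.

As in (a), condition on the number of kept arrivals, which is at least $NH/\nu$ except with probability $\delta_0$. Each fold then has size at least $Hu/(2\varepsilon^2)$, so $\rho(u)\le C\varepsilon$. All folds are balanced except with probability $L\delta_0$. Steps 1–3 take place on that event.

**Step 1: Operators.** Define the population operators

$$(\mathcal B_\lambda V)(s)=\max_\pi\operatorname{ce}_\lambda(p_\pi,g_{s,V}),\qquad(\mathcal G_tV)(s)=\operatorname{ce}_\Lambda(p_{\hat\pi_{t,s}},g_{s,V}),$$

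and write $\mathcal G_{t:t'}=\mathcal G_t\cdots\mathcal G_{t'-1}$. They are monotone in $V$, and $\mathcal B_\lambda$ is nondecreasing in $\lambda$. Every value function for time $t$ below lies in $[0,H-t]$, so every $g_{s,V}$ lies in $[0,H]$.

Let $(\mathcal Kv)(s)$ be the maximum of $\sum_ow(o)v(s'(s,o))$ over probability vectors $w\le11q$. Define $\hat{\mathcal K}_j$ in the same way from the $\hat q$ of fold $j$. These operators are monotone and subadditive.

Convexity in $g$ gives $\operatorname{ce}_\lambda(p,g)-\operatorname{ce}_\lambda(p,g')\le\tilde p(g-g')$, where $\tilde p\propto p\,\mathrm e^{\lambda g}$ satisfies $\tilde p\le\mathrm e\,p$. Since $p_\pi\le2q$, $\hat p^j_\pi\le4\hat q$ and $4\mathrm e<11$,

$$\mathcal TV-\mathcal TV'\le\mathcal K(V-V')\ \text{ for }\mathcal T\in\{\mathcal B_\lambda,\mathcal G_t\},\qquad\hat{\mathcal B}_jV-\hat{\mathcal B}_jV'\le\hat{\mathcal K}_j(V-V').\tag{5}$$

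**Step 2: The midpoint value.** Consider a call $(t_0,t_2,j,V)$ that is not a leaf. Put $\lambda^\pm=\lambda_j\pm\eta$, and let $\ell_j$ be the function of Lemma 4 for fold $j$ and $\lambda=\lambda_j$. Define

$$W_t^\pm=\mathcal B_{\lambda^\pm}^{\,t_2-t}V,\qquad\hat W_t=\hat{\mathcal B}_j^{\,t_2-t}V,\qquad\ell_t^\pm(s)=\ell_j(g_{s,W_{t+1}^\pm}).$$

The functions $W_t^\pm$ depend only on folds before $j$. Maximizing over $\pi$ in Lemma 4 gives $\hat{\mathcal B}_jW_{t+1}^+\le W_t^++\ell_t^+$ and $\hat{\mathcal B}_jW_{t+1}^-\ge W_t^--\ell_t^-$. By (5),

$$\hat W_t-W_t^+\le\ell_t^++\hat{\mathcal K}_j(\hat W_{t+1}-W_{t+1}^+),\qquad W_t^--\hat W_t\le\ell_t^-+\hat{\mathcal K}_j(W_{t+1}^--\hat W_{t+1}).$$

Iterating down to $U=\hat W_{t_1}$ yields

$$\mathcal B_{\lambda^-}^{\,t_2-t_1}V-r^-\le U\le\mathcal B_{\lambda^+}^{\,t_2-t_1}V+r^+,\qquad r^\pm=\sum_{t=t_1}^{t_2-1}\hat{\mathcal K}_j^{\,t-t_1}\ell_t^\pm.\tag{6}$$

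**Step 3: Induction from the leaves.** We show that every call satisfies

$$\mathcal B_{2j\eta}^{\,t_2-t_0}V\le\mathcal G_{t_0:t_2}V+E_{t_0:t_2},\tag{7}$$

where $E_{t_0:t_2}(s)=2\ell_j(g_{s,V})$ at a leaf, and otherwise

$$E_{t_0:t_2}=E_{t_0:t_1}+\mathcal K^{t_1-t_0}E_{t_1:t_2}+\mathcal K^{t_1-t_0}r^-+\mathcal K^{t_1-t_0}r^+.$$

At a leaf, (7) follows from the two sides of Lemma 4, the choice of $\hat\pi_{t_0,s}$, and $(2j+2)\eta\le\Lambda$.

At any other call, $2j\eta=\lambda^-$, and both children satisfy (7) with risk parameter $\lambda^+$. The lower bound in (6), then (5), then $\lambda^-\le\lambda^+$ and the left child give

$$\mathcal B_{\lambda^-}^{\,t_2-t_0}V\le\mathcal B_{\lambda^-}^{\,t_1-t_0}U+\mathcal K^{t_1-t_0}r^-\le\mathcal G_{t_0:t_1}U+E_{t_0:t_1}+\mathcal K^{t_1-t_0}r^-.$$

The upper bound in (6) and the right child give $U\le\mathcal G_{t_1:t_2}V+E_{t_1:t_2}+r^+$. So by (5),

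$$\mathcal G_{t_0:t_1}U\le\mathcal G_{t_0:t_2}V+\mathcal K^{t_1-t_0}(E_{t_1:t_2}+r^+).$$

Subadditivity now proves (7).

**Step 4: Summing the errors.** At the root, the left side of (7) is $V_0^*$. By Hoeffding's lemma,

$$(\mathcal G_{0:H}0)(s_0)=\Lambda^{-1}\log\mathbb E_{\hat{\boldsymbol\pi}}\exp\Big(\Lambda\sum_tR(S_t,O_t)\Big)\le V_0^{\hat{\boldsymbol\pi}}(s_0)+\Lambda H^2/8.$$

Expand $E_{0:H}$ using subadditivity. A leaf contributes two copies of $\mathcal K^{t_0}\ell_j(g_{\cdot,V})$. Any other call contributes $\mathcal K^{t_1}\hat{\mathcal K}_j^{\,t-t_1}\ell_t^\pm$ for $t_1\le t<t_2$. Calls of equal depth have disjoint intervals, so there are at most $2HL$ terms.

Evaluated at $s_0$, each term averages $\ell_j(g_s)$ under a probability vector that is at most $11^H\omega_{i,i'}$, with $i+i'\le H$ and $\hat q$ taken from fold $j$. The functions $g_s$ depend only on earlier folds. The term is therefore at most $\varepsilon+41\zeta^2/\varepsilon$, where $\zeta$ is the variable of Lemma 2 for $(\mathrm e^{\lambda_jg_s})_s$. Hence

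$$\operatorname{Reg}(\hat{\boldsymbol\pi})\le\frac{HL\varepsilon}4+2HL\varepsilon+\frac{41}{\varepsilon}\sum\zeta^2.$$

Each $\zeta$ is defined whether or not the folds are balanced. Lemma 2, applied conditionally on the earlier folds, gives $\|\zeta\|_u\le C\varepsilon$. By Minkowski's inequality and (2), $\sum\zeta^2\le CHL\varepsilon^2$ except with probability $\delta_0$. The total failure probability is at most $(L+2)\delta_0\le\delta$. ∎

*Proof of Theorem 2.* Let $p_\pi^\circ$ be the doubly robust estimator with the true nuisances, and let $\tau=\sup_\pi\sum_o|\hat p_\pi(o)-p_\pi^\circ(o)|$. We first show $\tau=o_p(N^{-1/2})$.

Fix $(a,y)$ and one half of the data, and condition on the other half. Put $\Xi_t=\hat\Gamma_t(y\mid a)-\Gamma_t(y\mid a)$. Suppressing arguments,

$$\mathbb E[\Xi_t\mid X_t]=(\hat\mu-\mu)(1-e_t/\hat e_t),\qquad|\Xi_t|\le\nu|\hat\mu-\mu|+\nu^2|\hat e_t-e_t|.$$

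Consider the functions $H^{-1}\sum_t\mathbb I\{\pi(X_t)=a\}\Xi_t$. By Cauchy–Schwarz, their means are at most $\nu\|\hat\mu-\mu\|\|\hat e-e\|=o_p(N^{-1/2})$ in absolute value. Their envelope $(H^{-1}\sum_t\Xi_t^2)^{1/2}$ has $L_2$ norm $o_p(1)$. They satisfy the covering condition of Theorem A by the argument at (8) below. So Theorem A(i) makes their centered averages $o_p(N^{-1/2})$, uniformly in $\pi$. Summing over $(a,y)$ and the halves proves the claim about $\tau$.

Both estimators have mass one, so $|(\hat p_\pi-p_\pi^\circ)g|\le\tau\operatorname{osc}g$. Lemma 3 therefore applies with $\chi=\xi+H\tau$. Inequality (4) also holds in case U, with the same proof. By (2), the theorem holds with

$$\kappa=CH^2\nu u/N+4H^2\tau+64H(\xi^*+H\tau)^2.$$

This is $o_p(N^{-1/2})$, because $\xi^*=O_p(N^{-1/2})$ by Lemma 1. ∎

*Proof of Corollary 4.* Put $w=\log(4HL|\mathcal S|/\delta)$, $\eta=\sqrt{Lw/(nH)}$ and $\Lambda=2L\eta$. We may assume $\Lambda\le1/H$, since otherwise the bound is trivial. Define

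$$g_{s,V}^\lambda(x)=\max_a\big\{r(s,a,x)+\operatorname{ce}_\lambda(P(\cdot\mid s,a,x),V)\big\},\qquad(\mathcal B_\lambda V)(s)=\operatorname{ce}_\lambda(f,g_{s,V}^\lambda).$$

Let $\hat{\mathcal B}_j$ be $\mathcal B_{\lambda_j}$ with $f$ replaced by the empirical law of fold $j$. At a leaf, play the maximizing action in $g_{s,V}^\Lambda(x)$. Let $\mathcal G_t$ be $\mathcal B_\Lambda$ with the action fixed to this choice. Then (7) holds at leaves with zero error.

For fixed $g$ with values in $[0,H]$, Bernstein's inequality bounds a fold's error in the mean of $\mathrm e^{\lambda_jg}/\lambda_j$ by

$$C\sqrt{Lw\operatorname{Var}_f(g)/n}+CHLw/n\le\frac{\eta}{2\mathrm e}\operatorname{Var}_f(g)+\ell,\qquad\ell=\frac{C'Lw}{\eta n},$$

with probability at least $1-2\mathrm e^{-w}$. As in the proof of Lemma 4, and because $g^\lambda_{s,V}$ is nondecreasing in $\lambda$, this gives

$$(\mathcal B_{\lambda_j-\eta}V)(s)-\ell\le(\hat{\mathcal B}_jV)(s)\le(\mathcal B_{\lambda_j+\eta}V)(s)+\ell$$

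for fixed $(V,s)$. Take a union bound, conditionally on earlier folds, over the at most $2HL|\mathcal S|$ pairs $(W_{t+1}^\pm,s)$ in Step 2.

All operators are monotone and commute with adding constants. Steps 2–4 therefore apply with the constant error $\ell$, and with $\mathcal K$ and $\hat{\mathcal K}_j$ omitted. They give $\operatorname{Reg}\le2HL\ell+\Lambda H^2/8\le C\sqrt{H^3L^3w/n}$. ∎

### B.3 Proof of the lower bound

We give two constructions and use whichever has the larger bound. Each has absorbing states *good* and *bad*, paying 1 and 0 per step. The $NH$ logged triples are i.i.d. and determine the logged states. In both constructions, the class contains a policy that is optimal among all policies.

**The term $d\log H$.** Contexts are uniform on $[d]\times[H]$. For $\theta\in[H]^d$, let $\pi_\theta(i,k)=\mathbb I\{k=\theta_i\}$. These rules form a class of VC dimension $d$. Put $\gamma^2=\frac1{16}\min\{1,\nu d\log H/N\}$.

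The initial state pays $(1+\gamma)/2$ per step. Action 0 gives $Y=0$, which leaves the state unchanged. Action 1 gives $Y=\pm1$, which moves the initial state to good or bad respectively. Its law is

$$\mu_\theta(+1\mid1,(i,k))=\tfrac12+\gamma\,\mathbb I\{k=\theta_i\}.$$

Relative to never leaving the initial state, leaving at time $t$ in context $(i,k)$ has expected gain

$$\tfrac\gamma2(H-1-t)\big(2\,\mathbb I\{k=\theta_i\}-1\big).$$

So it is optimal to use $\pi_\theta$ throughout. Since $(1-1/H)^t\ge1/\mathrm e$ for $t<H$, this gains at least $\gamma(H-1)/(4\mathrm e)$.

Draw $\theta$ uniformly, and let $\beta_{ik}=\mathbb P(\theta_i=k\mid\text{data})$. Given the data, the time and context at which the learned policy leaves are independent of $\theta$. Each such pair has probability at most $1/(dH)$. Since $(2\beta-1)_+\le\beta^2$, the learner's expected gain is at most

$$\frac{\gamma(H-1)}4\cdot\frac1d\sum_i\mathbb E\sum_k\beta_{ik}^2.$$

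Let $\mathbb E_0$ refer to the model in which all signs are fair. Let $\mathcal L_{ik}$ be the product of $1+2\gamma Y$ over arrivals with $X=(i,k)$ and $A=1$. The likelihood ratio of $\theta$ is $\prod_i\mathcal L_{i\theta_i}$, so $\beta_{ik}=\mathcal L_{ik}/\sum_{k'}\mathcal L_{ik'}$. Under $\mathbb E_0$, given all contexts and actions, the $\mathcal L_{ik}$ are independent with mean one. Hence

$$\mathbb E\sum_k\beta_{ik}^2=\frac1H\,\mathbb E_0\frac{\sum_k\mathcal L_{ik}^2}{\sum_k\mathcal L_{ik}}\le\frac1H\,\mathbb E_0\Big(\sum_k\mathcal L_{ik}^2\Big)^{1/2}\le\Big(\frac{\mathbb E_0\mathcal L_{i1}^2}H\Big)^{1/2}.$$

Also $\mathbb E_0\mathcal L_{i1}^2=(1+4\gamma^2/(\nu dH))^{NH}\le H^{1/4}$. The last display is thus at most $H^{-3/8}<0.28$, and the expected regret is at least $\gamma(H-1)/50$. Regret lies in $[0,\gamma H]$, so for some $\theta$ it is at least $c\gamma H$ with probability at least $c$.

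**The term $D$.** Let

$$J=\min\big\{\lfloor m/2\rfloor-1,\ \lfloor\log_2(|\mathcal S|-1)\rfloor-1,\ \lfloor H/2\rfloor\big\},\qquad\gamma^2=\min\Big\{\frac1{16},\frac{\nu J}{6N}\Big\}.$$

Then $J\ge\max\{1,cD\}$. There is one context, and $\Pi$ consists of the two constant rules.

Fix $\theta\in\{\pm1\}^J$. Action 0 gives $Y=0$. Action 1 gives $(j,\sigma)\in[J]\times\{\pm1\}$ with probability $(1+\gamma\sigma\theta_j)/(2JH)$, and gives $\star$ otherwise. This uses $2J+2\le m$ responses.

The nonabsorbing states are the sign strings of length at most $J$. They pay nothing, and $s_0$ is the empty string. This uses $2^{J+1}+1\le|\mathcal S|$ states in all. The transitions are as follows.

- A string shorter than $J$ is extended by $-1$ if $Y=0$, and by $+1$ otherwise.
- At a string $v$ of length $J$, response $(j,\sigma)$ leads to good if $\sigma=v_j$, and to bad otherwise. Other responses leave $v$ unchanged.

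The first $J$ actions thus write a string $v$, whose law given the learned policy does not depend on $\theta$. On leaving $v$, the probability of reaching good is $(1+\gamma)/2-\gamma\operatorname{Ham}(v,\theta)/J$, where $\operatorname{Ham}$ is Hamming distance. The expected number of steps spent in an absorbing state is maximized by always taking action 1 at $v$. The maximum is

$$W=\sum_{t=J}^{H-1}\Big(1-\frac1H\Big)^{t-J}\frac{H-1-t}H\ge\frac{H-2}{8\mathrm e}\geq\frac H{24}.$$

Therefore $\operatorname{Reg}\ge W\gamma Z$, where $Z=\mathbb E[\operatorname{Ham}(v,\theta)/J\mid\hat{\boldsymbol\pi},\theta]\in[0,1]$.

If $\theta$ and $\theta'$ differ in one coordinate, the Kullback–Leibler divergence between their data laws is

$$\frac N{\nu J}\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3N\gamma^2}{\nu J}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior, each coordinate of $v$ is thus wrong with probability at least $1/4$. So $\mathbb EZ\ge1/4$, and for some $\theta$ we have $Z\ge1/8$ with probability at least $1/8$. Together, the two constructions prove Theorem 3. ∎

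### B.4 Proofs of auxiliary lemmas

*Proof of Lemma 1.* Constant $g$ is trivial. Since $\xi$ is invariant under shifting and scaling, assume $\min g=0$ and $\max g=1$. Then $[g]_\pi\ge1$. We apply Theorem A(ii) to the class $\{\psi_{\pi,g}/[g]_\pi\}_\pi$.

In case K, $P\psi_{\pi,g}^2=2\operatorname{Var}_{p_\pi}(g)$. Take $F=2$ and $r^2=2/H$.

In case U, the terms $\Gamma_t(\pi(X_t),g)-p_\pi g$ are martingale differences along the trajectory, by Assumption 1. Let $\bar g(x)$ and $\sigma^2(x)$ be the mean and variance of $g(O)$ given $X=x$ and $A=\pi(x)$. Term $t$ has variance

$$\mathbb E\frac{\sigma^2(X)}{e_t(\pi(X)\mid X)}+\operatorname{Var}\bar g(X)\le\nu\operatorname{Var}_{p_\pi}(g).$$

So we may take $r^2=\nu/H^2$. Put $B_t=2/e_t(A_t\mid X_t)$. This bounds $|\Gamma_t(1,g)-\Gamma_t(0,g)|$, and also $|\Gamma_t(a,g)-z|$ for $z\in[0,1]$. Take $F^2=4\nu+H^{-1}\sum_tB_t^2$, so that $F\le3\nu$ and $4\nu\le PF^2\le12\nu$.

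For the covering condition, treat the two scalars $p_\pi g$ and $1/[g]_\pi$ as free parameters in $[0,1]$. Moving either by $\varepsilon$ changes the function by at most $\varepsilon F$. In case U, Jensen's inequality shows that replacing $\pi$ by $\pi'$ changes it, in squared $L_2(Q)$ norm, by at most

$$\mathbb E_Q\frac1H\sum_tB_t^2\,\mathbb I\{\pi(X_t)\ne\pi'(X_t)\}\le\|F\|_{Q,2}^2\,Q'(\pi\ne\pi').\tag{8}$$

Here $Q'$ is the normalized mixture of the laws of the $X_t$, weighted by $B_t^2$. In case K the same bound holds with $Q'$ the context marginal of $Q$. Theorem B gives the covering condition with $v=2d+2$ and an absolute $C_0$. In both cases $\|F\|_{P,2}/r\le4H$, so $w\le Ck$ in Theorem A(ii). This proves the first claim.

For the second claim, apply Theorem B with $Q=f$ and $\varepsilon=1/H$. If $\pi'$ is the center assigned to $\pi$, then $p_\pi$ and $p_{\pi'}$ are within $1/H$ in total variation. Hence

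$$\operatorname{Var}_{p_\pi}(g)\le p_\pi(g-p_{\pi'}g)^2\le\operatorname{Var}_{p_{\pi'}}(g)+(\operatorname{osc}g)^2/H,$$

and the same holds with $\pi$ and $\pi'$ exchanged. So $[\cdot]_\pi$ and $[\cdot]_{\pi'}$ agree within a factor $\sqrt2$.

For each center, take a $1/2$-net of its unit sphere modulo constants, with at most $5^{2m}$ points. Let $\mathcal N$ be the union of these nets. The norm of a linear functional is at most twice its largest absolute value on such a net. Thus $\xi^*\le4\max_{g\in\mathcal N}\xi(g)$. Since $\log|\mathcal N|\le C(k+m)$,

$$\|\xi^*\|_k\le4|\mathcal N|^{1/(k+m)}\max_{g\in\mathcal N}\|\xi(g)\|_{k+m}\le C\rho(k+m).\qquad∎$$

*Proof of Lemma 2.* If $D=m$, use $\zeta\le\xi^*$, Lemma 1 and $m\le u$. If $D=\log|\mathcal S|$, use $\zeta\le\max_s\xi(g_s)$, Lemma 1 and $|\mathcal S|^{1/u}\le\mathrm e$.

Suppose $D=H$, so $H\le u$. Given the sample, draw $\Sigma\sim\omega_{i,j}$. Since $u\ge2$, Jensen's inequality gives $\zeta^u\le11^H\sum_s\omega_{i,j}(s)\xi(g_s)^u$. Hence $\|\zeta\|_u\le11\|\xi(g_\Sigma)\|_u$. If $j=0$, then $\Sigma$ is independent of the sample and Lemma 1 finishes the proof.

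Otherwise, generate the draws from $\hat q$ by choosing $j$ uniform sample indices. Replace the observations at those indices by independent copies, and let $\xi'$ be computed from the modified sample. That sample has the original law and is independent of $\Sigma$, so $\|\xi'(g_\Sigma)\|_u\le C\rho(u)$. Since $|\psi_{\pi,g}|\le2[g]_\pi$, for every $g$ we have

$$|\xi(g)-\xi'(g)|\le4Hj/n\le4Hu/n\le4\rho(u).\qquad∎$$

*Proof of Lemma 3.* If $\alpha>1/8$, the bound exceeds $H$. Assume $\alpha\le1/8$.

We use the following total-variance bound. Suppose an adapted process $Z_t\in[0,B]$ satisfies $\mathbb E_tZ_{t+1}\ge Z_t-b_t$ with $b_t\ge0$. Then $(\mathbb E_tZ_{t+1})^2\ge Z_t^2-2Bb_t$, and telescoping gives

$$\mathbb E\sum_t\operatorname{Var}_t(Z_{t+1})\le B^2+2B\,\mathbb E\sum_tb_t.\tag{9}$$

Put $\Delta_t=\hat V_t-V_t^*$, $M=\max_{t,s}|\Delta_t(s)|$ and $h_{t,s}=\Delta_{t+1}(s'(s,\cdot))$. Define

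$$\operatorname{gap}_t(s,\pi)=V_t^*(s)-p_\pi g_{t,s}^*\ge0,\qquad\operatorname{err}_t(s,\pi)=(\hat p_\pi-p_\pi)(g_{t,s}^*+h_{t,s}).$$

Then

$$\Delta_t(s)=\max_\pi\{p_\pi h_{t,s}-\operatorname{gap}_t(s,\pi)+\operatorname{err}_t(s,\pi)\},\tag{10}$$

and $\hat\pi_{t,s}$ attains the maximum.

Fix a starting point $(t_0,s)$. Let $\hat{\mathcal E}$ and $\mathcal E^*$ be the expectations of $\sum_{t\ge t_0}|\operatorname{err}_t|$ under the true dynamics, following $\hat{\boldsymbol\pi}$ and an optimal $\boldsymbol\pi^*$ respectively. The gaps vanish along $\boldsymbol\pi^*$, and their expected sum along $\hat{\boldsymbol\pi}$ is its regret. Telescoping (10) gives

$$-\mathcal E^*\le\Delta_{t_0}(s)\le\hat{\mathcal E}-\big(V_{t_0}^*(s)-V_{t_0}^{\hat{\boldsymbol\pi}}(s)\big).\tag{11}$$

Follow either policy, and let $\mathcal E$ be its error. The quantity $H-V_t^*(S_t)$, less the reward collected since $t_0$, is a submartingale in $[0,H]$. By (9), $\mathbb E\sum_t\operatorname{Var}(g_{t,S_t}^*)\le H^2$.

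By (10), inequality (9) also applies with $B=2M$ and $b_t=|\operatorname{err}_t|$. Use $Z_t=M+\Delta_t(S_t)$ along $\hat{\boldsymbol\pi}$, and $Z_t=M-\Delta_t(S_t)$ along $\boldsymbol\pi^*$. This gives $\mathbb E\sum_t\operatorname{Var}(h_{t,S_t})\le4M^2+4M\mathcal E$. Adding the oscillation terms, with each norm taken at the rule played,

$$\frac1H\mathbb E\sum_t[g_{t,S_t}^*]^2\le2H^2,\qquad\frac1H\mathbb E\sum_t[h_{t,S_t}]^2\le8M^2+4M\mathcal E\le(3M+\mathcal E)^2.$$

Cauchy–Schwarz now gives

$$\mathcal E\le\sqrt2H\Big(\frac1H\mathbb E\sum_t\chi(g_{t,S_t}^*)^2\Big)^{1/2}+\alpha(3M+\mathcal E).\tag{12}$$

First bound $\chi$ by $\alpha$, and start where $|\Delta|=M$. By (11) and (12), $(1-4\alpha)M\le\sqrt2H\alpha$, so $M\le3H\alpha$. Now start at $(0,s_0)$. Then (12) gives $\mathcal E\le\frac87(\sqrt2H\bar\chi+9H\alpha^2)$ for both policies, and (11) gives $\operatorname{Reg}\le\hat{\mathcal E}+\mathcal E^*$. ∎

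*Proof of Lemma 4.* For a probability law $p$, let $\Phi(z)=\log(p\,\mathrm e^{zg})$. Then $\operatorname{ce}_z(p,g)=\int_0^1\Phi'(vz)\,dv$. The second derivative $\Phi''(z)$ is the variance of $g$ under the tilted law, whose density relative to $p$ is at least $1/\mathrm e$ when $0\le z\le1/H$. On that range,

$$\frac{d}{dz}\operatorname{ce}_z(p,g)=\int_0^1v\,\Phi''(vz)\,dv\ge\frac{\operatorname{Var}_p(g)}{2\mathrm e}.\tag{13}$$

Let $\phi=\mathrm e^{\lambda g}/\lambda$. It is an $\mathrm e$-Lipschitz function of $g$, so $[\phi]_\pi\le\mathrm e[g]_\pi$. The logarithm is 1-Lipschitz on $[1,\infty)$. By (3) and the AM–GM inequality,

$$\begin{aligned}|\operatorname{ce}_\lambda(\hat p_\pi,g)-\operatorname{ce}_\lambda(p_\pi,g)|&\le|(\hat p_\pi-p_\pi)\phi|\le\frac{2\mathrm e\,\xi(\phi)}{\sqrt H}\sqrt{\operatorname{Var}_{p_\pi}(g)+H}\\&\le\frac\eta{2\mathrm e}\big(\operatorname{Var}_{p_\pi}(g)+H\big)+\frac{2\mathrm e^3\xi(\phi)^2}{\eta H}\le\frac\eta{2\mathrm e}\operatorname{Var}_{p_\pi}(g)+\ell(g).\end{aligned}$$

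By (13), moving the risk parameter by $\eta$ in either direction absorbs the variance term. ∎
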